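# How Many Rounds of Likelihood Training Does the Bayes Decision Rule Need? A Sharp Threshold for Sample-Based Reward Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward augmented maximum likelihood (RAML) and softmax Q-distribution estimation aim at the Bayes decision rule by fitting a model to reward-aware targets. Distillation and self-training repeat this step, building new targets from samples of earlier models. We determine how many rounds are needed, in the worst case over rewards, to reach regret $\varepsilon\in[8/N,1/8]$ on a large even number $N$ of outputs. We assume that every fit is exact, that models are used only through sampling (also for prediction), and that each target is computed from $s$ samples. Prompts and samples have $O(\log N)$ bits. The targets are otherwise arbitrary.

Two rounds suffice once $s$ is of order $\log N/\varepsilon^2$. Below a constant fraction of this value, the optimal number of rounds is $\Theta(1+\log N/\log s)$, even for a metric loss. For fixed $\varepsilon$, a constant-factor change in $s$ therefore moves the answer from two to $\Theta(\log N/\log\log N)$. The proof is a memory–sample lower bound for recursive learners with an unbounded stack.

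We also separate two standard losses on sentences of length up to $L$ over $L$ words. Excess loss one takes $O(\log L)$ rounds under Hamming distance. Under edit distance it takes $L^{\Omega(\delta)}/\log s$ rounds whenever targets are computed with at most $L^{2-\delta}$ bits of working memory.

## 1 Introduction

Structured predictors are judged by a task reward, but they are most easily trained by maximum likelihood (ML). RAML (Norouzi et al., 2016) connects the two by replacing each reference with a target distribution that favors high-reward outputs. Ma et al. (2017) interpreted this as an attempt to learn the Bayes decision rule. They introduced the softmax Q-distribution, whose mode is the Bayes decision, and a method, SQDML, that estimates it from several references per input. The appeal is that such a model would need neither the many on-policy updates of reinforcement learning nor the many samples of minimum Bayes risk (MBR) decoding (Kumar and Byrne, 2004).

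Later methods keep the likelihood objective and iterate it. They train on MBR outputs of an earlier model (Finkelstein et al., 2023), on the best of several candidates (Dong et al., 2023; Gulcehre et al., 2023), or on answers assembled from several prompted calls (Christiano et al., 2018). There are guarantees for MBR decoding (Ichihara et al., 2025) and for self-improvement with a model's own scores (Huang et al., 2024; Fu et al., 2026). These leave open what the best possible targets can achieve. Selecting among $s$ candidates raises the probability of an output by at most a factor of $s$ per round. A target that edits or combines its samples obeys no such bound, and for Hamming loss it can be exponentially faster.

We study all of these targets together, and make three contributions.

1. **A lower bound.** For some metric loss, every sample-based scheme needs $\Omega(\log N/\log s)$ rounds unless a single target rule has $\Omega((\log N/\varepsilon)^2)$ bits of working memory. That is the memory needed to hold a complete MBR sample (§3.2).
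2. **A sharp threshold.** Elementary schemes match the bound. For fixed $\varepsilon$, selection among the model's own samples is already optimal up to a constant factor below the threshold (§3.3).
3. **A separation for standard losses.** With limited working memory and a vocabulary as large as the sentence length, edit distance needs exponentially more rounds than Hamming distance (§4). These are the two losses with which RAML was introduced.

The closest technical results are memory–sample lower bounds for one-pass learning (Raz, 2016; Garg, Raz and Tal, 2018; Garg et al., 2021). For parity on $n$ bits with label bias $\varepsilon$, the optimal memory bound $\Omega(n^2/\varepsilon^2)$ was obtained recently (arXiv:2612.49123; arXiv:2612.50783).

A $T$-round scheme with $B$ bits of working memory can be evaluated depth first by a one-pass learner with about $TB$ bits. Those results therefore give
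$$T=\Omega\big(\min\{\log N/\log s,\ (\log N/\varepsilon)^2/B\}\big).$$
For fixed $\varepsilon$ and $B\approx s\log N$, this has the right order when $s$ is constant. It then decays as $\log N/s$ and is vacuous at the threshold. We remove the second term by proving a bound in which the stack is free.

## 2 Background

### 2.1 Notation

We fix an input $x$ and suppress it. The output space $\mathcal Y$ has $N\ge2$ elements, references follow an unknown distribution $P$ on $\mathcal Y$, and the reward $r:\mathcal Y\times\mathcal Y\to[0,1]$ is known. The conditional reward is $R(z)=\mathbb E_{Y\sim P}\,r(z,Y)$, and a *Bayes decision* $z^*$ maximizes it. The *regret* of $z$ is $R(z^*)-R(z)$. The regret of a distribution is the expected regret of a sample from it. We write $\log$ for $\log_2$ and $t_+$ for $\max(t,0)$.

### 2.2 Reward Augmented Likelihood

Given references $y_1,\dots,y_s$, SQDML trains on the target distribution
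$$q(z\mid y_1,\dots,y_s)\ \propto\ \exp\Big(\frac1{s\tau}\sum_{i=1}^s r(z,y_i)\Big).$$
RAML is the case $s=1$. As $s\to\infty$ the target tends to the softmax Q-distribution $Q(z)\propto e^{R(z)/\tau}$, whose regret is at most $\tau\ln N$.

Like Ma et al. (2017), we work in the population limit with an unrestricted model. If $Z$ is a random training target, then $\mathbb E[-\ln\pi(Z)]$ is minimized by the law of $Z$. One round of likelihood training thus returns exactly that law.

**The open problem.** With few references, the law of the target can be far from $Q$. Can a few more rounds, with better targets, make up for a small number of samples per target?

## 3 The Round Complexity of Likelihood Training

We define the class of methods (§3.1), state the lower bound (§3.2) and the matching schemes (§3.3), and then discuss the assumptions (§3.4).

### 3.1 Likelihood Schemes

**Definition.** A *scheme* with $T$ rounds, $s\ge2$ samples and *context* $B$ has a message set $\mathcal M\supseteq\mathcal Y$ with $|\mathcal M|\le2^B$, and one *target rule* per round. Put $\pi_0(\cdot\mid u)=P$ for every $u\in\mathcal M$.

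The rule of round $t$ has $B$ bits of working memory, which initially hold a prompt $u\in\mathcal M$. It repeats the following at most $s$ times:

1. Compute from the memory a query $(t',u')$ with $t'<t$.
2. Receive an independent sample from $\pi_{t'}(\cdot\mid u')$.
3. Update the memory using this sample.

It then outputs a target in $\mathcal M$. The model $\pi_t(\cdot\mid u)$ is the law of this target. The prediction is a sample from $\pi_T:=\pi_T(\cdot\mid u_0)$ for a fixed prompt $u_0$, and must lie in $\mathcal Y$.

There is no limit on computation. All maps may depend on $r$, on the step number, and on a random seed drawn afresh for each target. The seed is not charged to the context. The maps may not depend on $P$.

A scheme is *single-reference* if each rule queries $\pi_0$ at most once. It is *plain* if $\mathcal M=\mathcal Y$ and prompts are ignored. A rule that remembers everything it sees needs context only $(s+1)\lceil\log|\mathcal M|\rceil$.

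RAML and SQDML have $T=1$, and MBR distillation has $T=2$. Best-of-$k$ self-training is a plain scheme. Prompts and longer messages allow generative critics, revision of earlier outputs and scratchpads. A decoder that combines $s$ samples at test time counts as one more round.

### 3.2 The Lower Bound

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be even and $8/N\le\varepsilon\le1/8$. There is a metric $\rho$ on $\mathcal Y$ with values in $\{0,1,2\}$ such that, for the reward $r=1-\rho/2$ and every scheme with*
$$B\le c\,(\log N/\varepsilon)^2\qquad\text{and}\qquad T\le\frac{\log N}{101\log s},$$
*some $P$ satisfies:*

- *every output other than the Bayes decision $z^*$ has regret at least $5\varepsilon/4$;*
- *$\pi_T(z^*)\le N^{-1/101}$.*

*In particular, $\pi_T$ has regret greater than $\varepsilon$.*

The proof is in Appendices A and B. The scheme may use real references for all of its queries, and its prediction may depend on as many as $N^{1/101}$ of them. For fixed $\varepsilon$, only $O(\log N)$ references are needed to identify $z^*$. The obstacle is that no single target rule can gather that much evidence.

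The proof shows that, up to a small error, each memory state is no more informative than a short list of actual references. The length of this list does not grow from round to round.

### 3.3 Matching Schemes

**Theorem 2.** *Let $r$ be any reward, $0<\varepsilon\le1/8$, and $n=\lceil\ln N/(2\varepsilon^2)\rceil$. Single-reference schemes with regret at most $\varepsilon$ for every $P$ exist with each of the following parameters.*

*(a) For $s\ge n$: a plain scheme with $T=2$.*

*(b) For $s\ge2$: $T\le3+\log(Nn)/\log s$, context $O(\log(N/\varepsilon))$, and $|\mathcal M|\le N(n^2+2)$.*

*(c) For $s\ge3$: a plain scheme with $T\le C_\varepsilon(1+\log N/\log s)$, where $C_\varepsilon$ depends only on $\varepsilon$. After initialization, it only selects among samples of the previous model.*

These schemes use standard ideas and are analyzed in Appendix C. Part (a) is the usual guarantee for sampled MBR.

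Let $T^*(N,s,\varepsilon)$ be the least $T$ such that every reward on $N$ outputs has a $T$-round scheme with $s$ samples, $|\mathcal M|\le N^8$, unrestricted context, and regret at most $\varepsilon$ for all $P$.

**Corollary 3.** *There is an absolute constant $c'>0$ such that, for even $N\ge N_0$ and $8/N\le\varepsilon\le1/8$,*
$$T^*(N,s,\varepsilon)=\Theta\Big(1+\frac{\log N}{\log s}\Big)\quad\text{if }2\le s\le\frac{c'\log N}{\varepsilon^2},$$
$$T^*(N,s,\varepsilon)\le2\quad\text{if }s\ge\frac{\ln N}{2\varepsilon^2}.$$
*The implied constants are absolute.*

*Proof.* Any such scheme can be run with context $(s+1)\lceil8\log N\rceil$, so Theorem 1 gives the lower bound. Since $n\le N^3$, parts (a) and (b) of Theorem 2 give the upper bounds. ∎

### 3.4 Analysis and Discussion

**The softmax Q-distribution.** At $\tau=\varepsilon/\ln N$, the distribution $Q$ has regret at most $\varepsilon$. So no scheme in the range of Theorem 1 can produce it for all $P$, whatever payoff distributions it uses.

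**Decoding by the mode.** Theorem 1 does not apply to an exact argmax of an exactly fitted model. It does show that such decoding needs extreme accuracy. Put $\eta=N^{-1/101}$, take any $z\ne z^*$, and let $\tilde\pi=(1-2\eta)\pi_T+2\eta\,\delta_z$. Then $\mathrm{KL}(\pi_T\|\tilde\pi)\le4\eta$, and $z^*$ is not a mode of $\tilde\pi$. For sequences, a fitting error exponentially small in the length can therefore cause regret $5\varepsilon/4$.

**Weighted examples.** Some methods give each example a weight in $[0,1]$, or discard it. The fitted model is then the law of the target conditioned on acceptance, where the weight is the acceptance probability. Suppose the mean weight is always at least $p$. Retrying $\lceil(\ln N)/p\rceil$ times reproduces this law up to total variation $1/N$ per target, with context at most $3B$. These errors add over the at most $N^{1/100}$ targets behind one prediction, which is within the slack of the proof. Thus Theorem 1 holds with $s$ replaced by $s\lceil(\ln N)/p\rceil$ and $c$ by $c/3$.

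**Scope.** The lower bound does not cover methods that read a model's numerical probabilities, or a restricted model family that generalizes across outputs. The upper bounds rely on exact fits. The constants are not optimized, and the results should be read asymptotically.

## 4 Hamming Distance and Edit Distance

The metric in Theorem 1 comes from a random graph. We now show that the obstacle also appears for a loss used in practice. In this section losses are unnormalized. The *excess loss* is the expected distance from the prediction to a reference, minus the smallest value attainable by any output.

**Theorem 4.** *Fix a vocabulary of $L\ge8$ words.*

*(a) For Hamming distance on sentences of length $L$ and any $s\ge2$, there is a single-reference scheme with $T\le3+4\log L/\log s$ and context $O(L\log L)$ whose excess loss is at most $1$ for every $P$.*

*(b) There are absolute constants $c_1,C_1>0$ such that the following holds for Levenshtein distance on sentences of length at most $L$. Every scheme with $L\ge C_1(T\log s)^8$ has, for some $P$, excess loss at least*
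$$\frac{c_1L}{\sqrt B\,(T\log s)^{15}}.$$

The proof is in Appendix D. Suppose that $B\le L^{2-\delta}$ with $0<\delta<1$, which lets a rule hold about $L^{1-\delta}/\log L$ sentences at once. Then an excess of one edit requires $T\log s=\Omega(L^{\delta/30})$. By Theorem 2(b), $O(L\log L)$ rounds suffice with context $O(L\log L)$. For polynomially bounded $s$, the round complexity is thus polynomial in $L$ for edit distance and at most logarithmic for Hamming distance.

## 5 Conclusion

With exact fits and sample-only access, we determined the worst-case number of likelihood rounds needed to approach the Bayes decision rule. Either one target is computed from enough evidence to run MBR, or the number of rounds is that of an exhaustive tournament over the outputs. A polynomial form of the same obstacle holds for edit distance. Access to numerical probabilities, and edit distance over a fixed alphabet, remain open.

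## Appendix A: A Lower Bound for Recursive Learners

### A.1 Setting

Fix a real $H\ge16$, an integer $d\ge1$ and $0<\kappa\le1$. Let $A$ be a finite set of *locations* with $|A|\ge H^{100}$, let $\Theta$ be a finite set, and let $M:\Theta\times A\to\{\pm1\}$. An *example* is a pair $(a,\sigma)\in A\times\{\pm1\}$. Define
$$P_\theta(a,\sigma)=\frac{1+\kappa\sigma M(\theta,a)}{2|A|}.$$
The symbols $P_\circ,\mathbb E_\circ$ refer to independent uniform examples. The symbols $\Pr_\theta,\mathbb E_\theta$ refer to a uniform $\theta\in\Theta$.

A set $Z$ of examples is *simple* if its locations are distinct. For such a set put
$$w_Z(\theta)=\prod_{(a,\sigma)\in Z}\big(1+\kappa\sigma M(\theta,a)\big),\qquad\bar w_Z=\min(w_Z,H).$$

We call $M$ *hiding* if there are functions $u_Z:\Theta\to\mathbb R$ such that, for all simple sets $Z,Z'$ of size at most $\min(2d,H)$:

- **(H1)** $\Pr_\theta[w_Z>H]\le H^{-12}$;
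- **(H2)** $\mathbb E_\theta(\bar w_Z-1-u_Z)_+\le H^{-12}$ and $\mathbb E_\theta u_Z^2\le H^2$;
- **(H3)** $\mathbb E_\theta[u_Zu_{Z'}]\le H^{-22}$ if $Z$ and $Z'$ share no location.

A *program* on a finite state set is a finite list of instructions, executed in order. Each changes the current state $v$ in one of two ways.

- $\mathrm{read}(f)$ draws a fresh example $y$ and moves to $f(v,y)$.
- $\mathrm{call}(\Pi,g)$ runs the program $\Pi$ from $v$. If that run ends in state $b$, it moves to $g(v,b)$.

The *size* of a program counts its instructions at all depths. The states of suspended callers are stored for free.

**Theorem 5.** *Let $M$ be hiding. Consider a program with at most $H^d$ states, size at most $H$ and a fixed start state. For each state $b$, let $G_b\subseteq\Theta$ have density at most $\beta$. Draw $\theta$ uniformly and run the program on examples from $P_\theta$. Then its final state $b$ satisfies*
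$$\Pr[\theta\in G_b]\le H\beta+1/H.$$

The proof borrows three ideas. Replacing bounded information by a few fixed samples is presampling (Unruh, 2007; Coretti et al., 2018). The partition in A.2 is a density-restoring partition (Göös et al., 2017). Stopping at the first exceptional event follows Raz (2016). We apply these to every subprogram and every start state, so that errors add over instructions and do not multiply with depth.

All programs below have the given state set and size at most $H$.

### A.2 Labels

For every program $\Pi$ and start state $v$, we assign to each run a *label* $\ell$ that does not depend on $\theta$. A label is either $\bot$ or a pair $(b,J)$. Here $b$ is the final state, and $J$ is a simple set of at most $d$ examples read during the run. The *weight* of a label is $\phi_{(b,J)}=\bar w_J$, with $\phi_\bot=0$.

The definition is by induction on size. The empty program has label $(v,\emptyset)$. Otherwise write $\Pi$ as $\Pi'$ followed by one instruction, and let $\ell'$ be the label of $\Pi'$. If $\ell'=\bot$, put $\ell''=\bot$. If $\ell'=(b',J')$, define $\ell''$ as follows.

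- For $\mathrm{read}(f)$ with example $y$, put $\ell''=(f(b',y),\{y\})$.
- For $\mathrm{call}(\Pi'',g)$, let $\ell''$ be the label of the run of $\Pi''$ from $b'$.

Set $\ell=\bot$ if $\ell'$ or $\ell''$ is $\bot$, or if their sets $J',J''$ share a location. Otherwise $Y=J'\cup J''$ is simple and $|Y|\le\min(2d,H)$.

For each state $b$, let $\Omega$ be the set of still unlabeled runs that end in $b$. While $P_\circ(\Omega)\ge H^{-d-12}$, do the following.

1. Choose an inclusion-maximal set $J$ with $P_\circ(J\subseteq Y\mid\Omega)\ge H^{-30|J|}$. The empty set satisfies this inequality, so such a $J$ exists.
2. Give the label $(b,J)$ to the runs in $\Omega$ with $J\subseteq Y$, and remove them from $\Omega$.

Runs that are left over get the label $\bot$. No pair $(b,J)$ is chosen twice, and $\ell$ is a function of $(\ell',\ell'')$.

**Lemma 6.** *Every label $\ell=(b,J)$ chosen above has $|J|\le d$, and $P_\circ(y\in Y\mid\ell)<H^{-30}$ for every example $y\notin J$.*

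*Proof.* At most $H$ examples are read. They contain $J$ with probability at most $(H/|A|)^{|J|}\le H^{-99|J|}$. Hence $H^{-d-12-30|J|}\le H^{-99|J|}$, which gives $|J|\le(d+12)/69\le d$. The second claim follows from the maximality of $J$. ∎

### A.3 The Error of One Step

For a nonempty program define
$$\delta_{\Pi,v}(\theta)=\sum_\lambda\Big(\mathbb E_\circ\big[\phi_{\ell'}(\theta)\phi_{\ell''}(\theta)\mathbf 1\{\ell=\lambda\}\big]-P_\circ(\ell=\lambda)\,\phi_\lambda(\theta)\Big)_+ .$$

**Lemma 7.** *For every $\Pi$ and $v$, we have $\mathbb E_\theta\,\delta_{\Pi,v}\le H^{-9}$.*

*Proof.* First take $\lambda=\bot$. A run contributes only if two of its examples share a location or if it was left over. This has probability at most $H^2/|A|+H^d\cdot H^{-d-12}\le2H^{-12}$. Since $\phi_{\ell'}\phi_{\ell''}\le H^2$, the term is at most $2H^{-10}$.

Now condition on $\ell=(b,J)$ and put $Z=Y\setminus J$. Then
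$$\phi_{\ell'}\phi_{\ell''}\le\min(w_Y,H^2)\le\bar w_J\bar w_Z+H^2\big(\mathbf 1\{w_J>H\}+\mathbf 1\{w_Z>H\}\big).$$
By (H1), (H2) and $\bar w_J\le H$,
$$\mathbb E_\theta\big(\mathbb E_\circ[\phi_{\ell'}\phi_{\ell''}\mid\ell]-\bar w_J\big)_+\le H^{-11}+H\,\mathbb E_\theta\big|\mathbb E_\circ[u_Z\mid\ell]\big|+2H^{-10}.\tag{1}$$

Let $Z'$ be an independent copy of $Z$ given $\ell$. The set $Z$ has at most $H$ locations, and each location carries two possible examples. By Lemma 6, $Z$ and $Z'$ share a location with probability at most $2H^{-29}$. Use (H2) and Cauchy–Schwarz in that case, and (H3) otherwise:
$$\mathbb E_\theta\big(\mathbb E_\circ[u_Z\mid\ell]\big)^2=\mathbb E_{Z,Z'}\mathbb E_\theta[u_Zu_{Z'}]\le2H^{-27}+H^{-22}\le2H^{-22}.$$
So (1) is at most $4H^{-10}$. Averaging over labels and adding the first term gives $6H^{-10}\le H^{-9}$. ∎

### A.4 Safe Runs

Let $\Delta_{\Pi,v}$ be the sum of $\delta_{\Pi',v}$ over all nonempty prefixes $\Pi'$ of the list $\Pi$, including $\Pi$ itself. Then $\mathbb E_\theta\Delta_{\Pi,v}\le H^{-8}$.

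A call to $\Pi''$ from state $b$ is *unsafe* for $\theta$ if $\Delta_{\Pi'',b}(\theta)>H^{-4}$. By Markov's inequality, for fixed $\Pi''$ and $b$,
$$\Pr_\theta[\text{the call is unsafe}]\le H^{-4}.\tag{2}$$
A run is *safe* if it makes no unsafe call at any depth.

Fix $\theta$. For the run of $\Pi$ from $v$, define
$$p(\lambda)=P_\theta(\text{safe},\ \ell=\lambda),\qquad q(\lambda)=P_\circ(\ell=\lambda)\,\phi_\lambda(\theta),\qquad e_{\Pi,v}(\theta)=\sum_\lambda\big(p(\lambda)-q(\lambda)\big)_+ .$$

**Lemma 8.** *If $\Pi$ contains $c(\Pi)$ calls at all depths, then $e_{\Pi,v}\le\Delta_{\Pi,v}+c(\Pi)H^{-4}$.*

*Proof.* We use induction on size. The empty program has $e=0$. Otherwise let $p',q'$ belong to $\Pi'$. For each $\ell'=(b',J')$, let $p'',q''$ be the corresponding functions of $\ell''$ for the last instruction, started at $b'$. If that instruction is an unsafe call, then $p''=0$.

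For all nonnegative numbers,
$$p'p''\le q'q''+(p'-q')_+\,p''+p'\,(p''-q'')_+ .$$
The last instruction uses fresh examples. So $p(\lambda)$ is the sum of $p'p''$ over the pairs $(\ell',\ell'')$ with $\ell'\ne\bot$ that produce $\lambda$, plus at most $p'(\bot)$ when $\lambda=\bot$. The same sum of $q'q''$ equals $\mathbb E_\circ[\phi_{\ell'}\phi_{\ell''}\mathbf 1\{\ell=\lambda\}]$. Since $q'(\bot)=0$, $\sum p'\le1$ and $\sum p''\le1$, we obtain
$$e_{\Pi,v}\le\delta_{\Pi,v}+e_{\Pi',v}+\max_{b'}\sum_{\ell''}(p''-q'')_+ .$$

For a read, $p''=q''$, because $w_{\{y\}}\le2\le H$. For an unsafe call, $p''=0$. For a safe call to $\Pi''$, the last sum is $e_{\Pi'',b'}\le(1+c(\Pi''))H^{-4}$ by induction. Applying the induction hypothesis to $\Pi'$ finishes the proof. ∎

### A.5 Proof of Theorem 5

Lemma 8 gives $\mathbb E_\theta e_{\Pi,v}\le H^{-8}+H^{-3}\le2H^{-3}$. Weights are at most $H$, and $q(\bot)=0$. Hence, for every program and all sets $G_b$ of density at most $\beta$,
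$$\Pr[\text{the run is safe and }\theta\in G_b]\le H\beta+2H^{-3}.\tag{3}$$

It remains to bound the probability of an unsafe run. Order the calls by starting time and fix one, $\iota$. From each program that encloses $\iota$, take the instructions completed before $\iota$ starts. Concatenate these lists, outermost first, into a program $\Pi_\iota$ of size at most $H$.

A call passes its state unchanged to the called program. Therefore $\Pi_\iota$ ends in exactly the state from which $\iota$ is executed. If $\iota$ is the first unsafe call, then the run of $\Pi_\iota$ is safe, and $\theta$ lies in a set determined by its final state. By (2), this set has density at most $H^{-4}$. By (3), the probability of this event is at most $3H^{-3}$.

There are at most $H$ calls. So $\Pr[\theta\in G_b]\le H\beta+2H^{-3}+3H^{-2}\le H\beta+1/H$. ∎

## Appendix B: Proof of Theorem 1

**Lemma 9.** *Suppose each reference is a function of one example and of independent randomness, by a map that does not depend on $\theta$. Then the prediction of a scheme is produced by a random program, independent of $\theta$, with at most $(T+1)2^B$ states and size at most $5s^T$.*

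*Proof.* A state is a round index together with a memory content. We build a program $\Pi_t$ that answers any query $(t',u)$ with $t'\le t$. The program $\Pi_0$ is a single read.

For $t\ge1$, $\Pi_t$ consists of $s$ calls. Each called program first overwrites the state with a query, using a read that ignores its example, and then runs a copy of $\Pi_{t-1}$. If $t'=t$, the queries and return maps implement the rule of round $t$, and unused calls are ignored. If $t'<t$, each call forwards the original query, and only the last answer is kept.

Give each copy its own seed and fix all seeds in advance. The sizes satisfy $K_0=1$ and $K_t=s(K_{t-1}+2)$, so $K_T\le5s^T$. ∎

If $5s^T\le H$, then $T+1\le H$. So Theorem 5 applies to the scheme with
$$d=\lceil B/\log H\rceil+1.\tag{4}$$

**Lemma 10.** *Let $\Theta=A$ and $|A|=H^{100}$, with $H$ larger than an absolute constant. If $\kappa^2d\le(\log H)/400$, there is a symmetric hiding matrix $M$ such that*
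$$\Big|\frac1{|A|}\sum_aM(\theta,a)M(\theta',a)\Big|\le\frac14\qquad\text{for all }\theta\ne\theta'.\tag{5}$$

*Proof.* Choose independent uniform signs on and above the diagonal. Hoeffding's inequality and a union bound give (5) with probability $1-o(1)$.

Fix at most $2H$ locations and a $[0,1]$-valued function of a row's signs at those locations. For rows $\theta$ outside this set of locations, all these signs are independent and uniform. So, except with probability $2e^{-H^{39}}$, the average of the function over all rows is within $H^{-30}$ of its mean under independent signs.

Let $\mu_Z\in[0,1]$ be the mean of $\bar w_Z$ under independent signs, and put $u_Z=\bar w_Z-\mu_Z$. Then (H2) is immediate. There are at most $(2|A|+1)^{2H}$ pairs $(Z,Z')$. So with probability $1-o(1)$, the estimate above holds for all the functions $\mathbf 1\{w_Z>H\}$ and $(u_Zu_{Z'}+H^2)/(2H^2)$.

If $Z,Z'$ share no location, then $u_Zu_{Z'}$ has mean zero under independent signs. Its average over rows is thus at most $2H^{-28}$, which gives (H3).

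Finally, under independent signs, $\mathbb E\,w_Z^{14}\le e^{98\kappa^2|Z|}\le H$. So $w_Z>H$ has probability at most $H^{-13}$. Adding $H^{-30}$ gives (H1). ∎

**Proof of Theorem 1.** Identify $\mathcal Y$ with $A\times\{\pm1\}$, where $|A|=N/2$. Put $H=(N/2)^{1/100}$ and $\kappa=8\varepsilon$. Take $d$ from (4) with $B=c(\log N/\varepsilon)^2$. For small $c$ and large $N$,
$$\kappa^2d\le\frac{64c\log^2N}{\log H}+2\le\frac{\log H}{400},\qquad5s^T\le5N^{1/101}\le H.$$

Take $M$ from Lemma 10. For distinct outputs $(a,\sigma)$ and $(a',\sigma')$, let $\rho$ be $1$ if $\sigma\sigma'M(a,a')=1$, and $2$ otherwise. This function is symmetric and its nonzero values lie in $\{1,2\}$, so it is a metric.

Off the diagonal, $r=(1+\sigma\sigma'M(a,a'))/4$. Under $P_\theta$ we therefore have
$$R(a,\sigma)=\frac14+\frac{\kappa\sigma}{4|A|}\sum_{a'}M(a,a')M(\theta,a')+\xi,\qquad0\le\xi\le\frac2N,$$
where $\xi$ accounts for the diagonal. By (5), the output $z^*=(\theta,+1)$ beats every other output by at least $3\kappa/16-2/N\ge5\varepsilon/4$.

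Apply Lemma 9 and Theorem 5, with $G_b$ the set of $\theta$ for which the prediction in state $b$ is $(\theta,+1)$. This set has density at most $1/|A|$. Hence
$$\mathbb E_\theta\,\pi_T(z^*)\le H^{-99}+1/H\le2/H\le N^{-1/101}$$
for large $N$, and some $\theta$ attains this bound. ∎

## Appendix C: Proof of Theorem 2

Suppose each $\hat R(z)$ is an average of at least $n$ independent $[0,1]$-valued variables with mean $R(z)$. A maximizer of $\hat R$ then has expected regret at most
$$\mathbb E\max_z\big(\hat R(z)-R(z)\big)\le\sqrt{\ln N/(2n)}\le\varepsilon,\tag{6}$$
by the sub-Gaussian maximal inequality.

In all three schemes, round 1 is ordinary ML, so $\pi_1=P$. A *trial* for $z$ draws $y$ from $\pi_1$ and succeeds with probability $r(z,y)$.

**(a)** Round 2 draws $n$ samples from $\pi_1$ and outputs a maximizer of the empirical reward. Apply (6).

**(b)** On prompt $z$, round 2 outputs $z$ together with the number of successes in $\min(s,n)$ trials. Each following round adds up $s$ counts from the previous model with the same prompt. After $\lceil\log n/\log s\rceil$ counting rounds, a count summarizes a fixed number of trials between $n$ and $n^2$.

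Place the outputs at the leaves of a tree with at most $s$ children per node and all leaves at depth $\lceil\log N/\log s\rceil$. Use one more round per level. The prompt names a node by its first leaf. The rule queries the children and returns the pair (output, count) with the largest count. The last round returns the output alone. Apply (6). Each rule stores only a constant number of outputs and counts.

**(c)** Let round 2 fit the uniform distribution. We write $\pi,\pi'$ for consecutive models after that.

*Small $s$.* Draw $z,z'$ from $\pi$ and one reference $y$. Output $z$ with probability $(1+r(z,y)-r(z',y))/2$, and $z'$ otherwise. This gives the replicator update
$$\pi'(z)=\pi(z)\big(1+R(z)-\mathbb E_\pi R\big).$$
The mean reward increases by $\operatorname{Var}_\pi R\ge0$. While the regret exceeds $\varepsilon$, the probability of $z^*$ grows by a factor greater than $1+\varepsilon$. So $\lceil\ln N/\ln(1+\varepsilon)\rceil$ updates suffice. This proves (c) when $s$ is bounded by a function of $\varepsilon$.

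*Large $s$.* Put $\gamma=\varepsilon/4$ and $k=\lfloor\sqrt s\rfloor-1$. We may assume that $k\ge16$, $2ke^{-k\gamma^2/2}\le\gamma/2$ and $(2/3)^k\le\gamma/2$.

Draw $k$ candidates from $\pi$, score each by its success rate in $k$ separate trials, and output the best. Break ties uniformly. Given the candidates, all scores are strictly within $\gamma/2$ of their means with probability at least $1-\gamma/2$. Let $S_j$ be the set of outputs with regret at most $j\gamma$.

If $\pi(S_1)\le1/(2k)$, consider the event that one candidate is $z^*$ and all others lie outside $S_1$. It gives
$$\pi'(z^*)\ge k\,\pi(z^*)\Big(1-\frac1{2k}\Big)^{k-1}\Big(1-\frac\gamma2\Big)\ge\frac k4\,\pi(z^*).$$
So $\pi(S_1)>1/(2k)$ occurs within $1+\log N/\log(k/4)$ updates. One update later, $\pi(S_2)\ge(1-e^{-1/2})(1-\gamma/2)\ge1/3$. After one more, $\pi(S_3)\ge1-\gamma$.

The score of $z$ is stochastically increasing in $R(z)$. Hence each update multiplies $\pi(z)$ by a nondecreasing function of $R(z)$, and $\pi(S_3)$ never decreases. From then on the regret is at most $3\gamma+\gamma=\varepsilon$. ∎

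## Appendix D: Proof of Theorem 4

For part (a), run the scheme of Theorem 2(b) at all $L$ positions at once, with $N=L$, $\varepsilon=1/L$ and the indicator reward. Its queries do not depend on earlier answers, so they are the same at every position. The excess losses of the positions add, and $n\le L^3$ gives the stated number of rounds.

For part (b), we construct a hiding matrix with small formulas and embed it in edit distance. Encoding formulas by common subsequences follows Abboud et al. (2016) and Abboud and Bringmann (2018). Here we must also control every string that the scheme might predict.

### D.1 A Hiding Matrix with Small Formulas

Let $m\ge4$ be an integer, $H=2^m$, $t=30m$ and $A=\mathbb F_{2^{100m}}$. Let $k=2^j$ be the least power of two with $k\ge6000m^2$. Write $(1,a,\dots,a^{2t-1})$ in a basis over $\mathbb F_2$ and pad it with zeros to obtain $h(a)\in\mathbb F_2^k$. Put
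$$\Theta=\mathbb F_2^k,\qquad M(\theta,a)=(-1)^{\langle\theta,h(a)\rangle}.$$
By the Vandermonde determinant, the signs $M(\theta,a)$, $a\in A$, are uniform and $2t$-wise independent.

**Lemma 11.** *If $\kappa^2d\le m/400$, this matrix is hiding.*

*Proof.* Let $\xi_i$ be the signs $\sigma M(\theta,a)$ for $(a,\sigma)\in Z$. Let $S=\sum_i\xi_i$, and let $e_l$ be their $l$-th elementary symmetric polynomial. Then $w_Z=\sum_l\kappa^le_l$ and $\kappa^2|Z|\le m/200$. Put
$$u_Z=\sum_{l=1}^t\kappa^le_l.$$
By $2t$-wise independence, the expectation in (H3) is zero, and $\mathbb E_\theta u_Z^2\le e^{\kappa^2|Z|}\le H$.

Let $\mathcal E$ be the event $\kappa|S|\le\ln H$. Since $\mathbb E_\theta S^{2t}\le(t|Z|)^t$,
$$\Pr_\theta[\mathcal E^c]\le\Big(\frac{t\kappa^2|Z|}{\ln^2H}\Big)^t\le2^{-t}=H^{-30}.$$
As $w_Z\le e^{\kappa S}$, this proves (H1).

On $\mathcal E$, every complex $\zeta$ with $|\zeta|=2\kappa$ satisfies
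$$\Big|\prod_i(1+\zeta\xi_i)\Big|\le\exp\big(S\operatorname{Re}\zeta+|\zeta|^2|Z|/2\big)\le H^3.$$
Cauchy's estimate gives $|\kappa^le_l|\le2^{-l}H^3$, so $|w_Z-1-u_Z|\le H^{-27}$ on $\mathcal E$. Off $\mathcal E$, use $(\bar w_Z-1-u_Z)_+\le H+|u_Z|$ and Cauchy–Schwarz. Altogether,
$$\mathbb E_\theta(\bar w_Z-1-u_Z)_+\le H^{-27}+H^{-29}+H^{-29/2}\le H^{-12},$$
which completes (H2). ∎

### D.2 Strings

Write $\mathrm{ED}$ for Levenshtein distance and $\mathrm{LCS}$ for the length of a longest common subsequence. Put $n=k^2+k-1$. We use the letters $(i,0)$ and $(i,1)$ for $1\le i\le n$. For $x\in\{0,1\}^n$, let $X(x)=(1,x_1)\cdots(n,x_n)$.

**Lemma 12.** *There are strings $V_{a,\sigma}$ of length at most $2n$, functions $F_a:\{0,1\}^n\to\{\pm1\}$ and vectors $x^\theta\in\{0,1\}^n$ such that, for all $a,\sigma,x,\theta$,*
$$\mathrm{LCS}(X(x),V_{a,\sigma})=k-1+\mathbf 1\{F_a(x)=\sigma\},\qquad F_a(x^\theta)=M(\theta,a).$$

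*Proof.* A sum of bits is even if both halves are even or both are odd, and it is odd in the other two cases. Recursing gives a formula for the event $\langle\theta,h(a)\rangle=0$. It is a complete binary tree with $j$ levels of OR gates, $j$ levels of AND gates and $k^2$ leaves.

Leaf $i$ applies a one-bit predicate, which depends on $a$, to a coordinate $\theta_{c(i)}$, where $c(i)$ does not depend on $a$. Let $F_a(x)=+1$ exactly when the formula is true with $x_i$ supplied to leaf $i$. Put $x_i^\theta=\theta_{c(i)}$ for $i\le k^2$, and $x_i^\theta=0$ otherwise. Swapping the gate types and negating the predicates gives a formula for $F_a(x)=-1$, again with $j$ levels of AND gates.

Encode the formula for $F_a(x)=\sigma$ as a string.

- Leaf $i$ lists the letters $(i,b)$ whose bit $b$ satisfies its predicate.
- An AND gate concatenates the strings of its children in order.
- An OR gate concatenates them in reverse order.

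The two children use disjoint letters, and $X(x)$ lists the leaves in order. So the LCS with $X(x)$ adds at AND gates and takes the maximum at OR gates. By induction it is at most $2^j=k$, with equality exactly when the formula is true.

Finally, prepend $(k^2+1,0)(k^2+1,1)\cdots(n,0)(n,1)$. This replaces the LCS by its maximum with $k-1$. ∎

We need two further strings:
$$U_0=(1,0)(1,1)\cdots(n,0)(n,1),\qquad U_1=(1,1)(1,0)\cdots(n,1)(n,0).$$

For each string $W$ among $U_0$, $U_1$ and the $V_{a,\sigma}$, form $W^\#$ by inserting $n$ padding letters before every letter and at the end. Use one padding letter for $U_0$, a second for $U_1$, and a third for all $V_{a,\sigma}$. Then $|W^\#|\le L_0:=5n^2$.

All strings satisfy $\mathrm{ED}(z,y)\ge|y|-\mathrm{LCS}(z,y)$. Equality holds for $z=X(x)$ and $y=W^\#$: match a longest common subsequence, substitute padding letters for the other letters of $X(x)$, and insert the rest.

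Assume $L\ge L_0$ and put $\nu=\lfloor L/L_0\rfloor$. Let $\hat W$ be the concatenation of $\nu$ copies of $W^\#$, written in $\nu$ disjoint alphabets. Let $z_\theta$ be the corresponding concatenation of $\nu$ copies of $X(x^\theta)$. These strings have length at most $L$, and together they use at most $\nu(2n+3)\le L$ words.

### D.3 The Reference Distribution

Put $\gamma=1/(8L_0)$ and $\alpha=(1-\gamma)/7$, so that $\alpha\ge\gamma L_0$. A reference is

- the empty string, with probability $3\alpha$;
- $\hat U_0$ or $\hat U_1$, with probability $2\alpha$ each;
- $\hat V_{a,\sigma}$ with $(a,\sigma)\sim P_\theta$, with probability $\gamma$.

Let $\Lambda_\theta(z)$ be the expected edit distance from $z$ to a reference. Let $\Lambda_\circ(z)$ be the same quantity when $(a,\sigma)$ is uniform.

**Lemma 13.** *Every $z_\theta$ minimizes $\Lambda_\circ$ over all strings.*

*Proof.* For a string $z$ over one copy of the alphabet, define
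$$\Phi(z)=2\,\mathrm{LCS}(z,U_0^\#)+2\,\mathrm{LCS}(z,U_1^\#)-3|z|,$$
$$\Gamma(z)=\alpha\Phi(z)+\gamma\,\mathbb E_\circ\mathrm{LCS}(z,V_{a,\sigma}^\#).$$
For a general string $z$, let $z^{(l)}$ be its restriction to the $l$-th alphabet. Let $C_0$ be the mean reference length when $(a,\sigma)$ is uniform. The LCS bound on edit distance gives
$$\Lambda_\circ(z)\ge C_0-\sum_{l=1}^\nu\Gamma(z^{(l)}).$$
Equality holds for $z_\theta$, by aligning copy with copy. By Lemma 12, $\Gamma(X(x))=\alpha n+\gamma(k-\frac12)$ for every $x$. It therefore suffices to show that $\Gamma\le\alpha n$ on all other strings.

Fix longest common subsequences with $U_0^\#$ and $U_1^\#$, and split $\Phi$ by letter. Each padding letter contributes at most $-1$. Suppose that $z$ has $n_i$ letters with index $i$.

- If $n_i=0$, they contribute $0$.
- If $n_i=1$, they contribute at most $4-3=1$.
- If $n_i=2$, they contribute at most $6-6=0$, because $U_0$ and $U_1$ order the two letters oppositely.
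- If $n_i\ge3$, they contribute at most $8-9<0$.

Thus $\Phi\le n$. Equality forces exactly one letter of each index, in increasing order, and no padding, so that $z=X(x)$ for some $x$. Every other string has $\Gamma\le\alpha(n-1)+\gamma L_0\le\alpha n$. ∎

### D.4 Proof of Part (b)

Take $m=\lceil T\log s\rceil+3$, so that $5s^T\le H$ and $m\le5T\log s$. Since $L_0=O(m^8)$, the hypothesis gives $L\ge L_0$ when $C_1$ is large enough.

Take $d$ from (4) and put $\kappa=\sqrt{m/(400d)}$. We have $B\ge\log|\mathcal Y|\ge L\ge m^2$, so $m\le d\le3B/m$. Hence
$$\frac m{\sqrt{1200B}}\le\kappa\le1,$$
and Lemma 11 applies.

For $z\in\mathcal Y$ define
$$g_z(a)=\frac12\sum_{\sigma=\pm1}\sigma\Big(|\hat V_{a,\sigma}|-\mathrm{ED}(z,\hat V_{a,\sigma})\Big),\qquad C_z(\theta)=\frac1{|A|}\sum_aM(\theta,a)\,g_z(a).$$
Then $|g_z|\le L$. Moreover, $\Lambda_\theta(z)$ equals $\Lambda_\circ(z)-\gamma\kappa C_z(\theta)$ plus a term that does not depend on $z$. Lemma 12 gives $g_{z_\theta}(a)=\frac\nu2M(\theta,a)$. By Lemma 13,
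$$\Lambda_\theta(z)-\Lambda_\theta(z_\theta)\ge\gamma\kappa\big(\nu/2-C_z(\theta)\big).\tag{7}$$

Let $G_z=\{\theta:C_z(\theta)>\nu/4\}$. Pairwise independence gives $\mathbb E_\theta C_z^2\le L^2/|A|$. Since $\nu\ge L/(2L_0)$, the density of $G_z$ is at most $(8L_0)^2H^{-100}$. This is at most $H^{-2}$, because $L_0\le20(12000m^2)^4$ and $m\ge4$.

By Lemma 9 and Theorem 5, the prediction $z$ satisfies $\theta\in G_z$ with probability at most $2/H\le1/2$. Otherwise, by (7), its excess loss is at least $\gamma\kappa\nu/4$. Excess loss is never negative, so its average over $\theta$ is at least
$$\frac{\gamma\kappa\nu}8\ge\frac{\kappa L}{128L_0^2}\ge\frac{c_1L}{\sqrt B\,(T\log s)^{15}}.$$
Some $\theta$ attains this bound. ∎
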